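# Penalising complexity coherently: Which priors survive the merging of model components?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalised complexity (PC) prior puts an exponential distribution on the distance from a model component to its base model. Two components taken together form another component, and their squared distances add. We ask which distributions on the distance scale can hold, up to scaling, for the components and for their mergers simultaneously. The exponential cannot, under any prior dependence, unless each component's share of the total is known in advance. We then find all decreasing densities that can. For two components the answer is an explicit tail condition. For arbitrarily many, the squared distance must be a scale mixture of a positive stable law, and this is also sufficient. The two answers agree for scale mixtures of half-normals, so a half-$t$ prior qualifies exactly when it has fewer than two degrees of freedom. Finally, we construct a coherent prior under which every group of components can shrink to its base model while the others remain active.

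## 1. Introduction

Applied Bayesian models are assembled from components, and where one component ends and the next begins is often a matter of taste. In disease mapping, one analyst sees a spatial effect and an unstructured effect. Another sees a single regional effect with a mixing parameter. They have written down the same model, and they may hope that a general rule for building priors will not set them against each other.

Simpson et al. (2017) proposed such a rule. The complexity of a component is its distance $d=\sqrt{2\,\mathrm{KLD}}$ from a base model. Occam's razor asks for a decreasing prior density on $d$, the principle of constant rate penalisation makes this density exponential, and the user supplies the scale. The rule can be applied to each of two components, or to the pair as a whole. Can one joint prior obey it at both levels? If not, what should replace the exponential?

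To our knowledge these questions have not been considered. We answer the first in the negative and the second by a classification. Simpson et al. close by asking whether heavy tails are needed in high dimensions. Our results give a different reason for heavy tails, which appears with only two components and involves neither a likelihood nor asymptotics.

### 1.1 The models we have in mind

We use one feature of the model: when components with distances $d_1$ and $d_2$ are merged, the result has distance $d$, where
$$d^2=d_1^2+d_2^2. \tag{1.1}$$
This covers two situations.

**Additive random effects.** The distance for a scaled Gaussian effect is its standard deviation, and variances add. In the reparameterised BYM model of Simpson et al., $d^2=1/\tau$ and the mixing parameter is $\phi=d_1^2/d^2$.

**Independent components of any kind.** The Kullback–Leibler divergence is additive over product distributions, so (1.1) holds whatever the flexibility parameters are. It also holds for Rényi divergences, and for the Wasserstein-2 distance used by Bolin, Simas and Xiong (2023).

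### 1.2 Plan of the paper

Section 2 reviews earlier work and states our requirements. Section 3 treats two components and Section 4 treats any number. Section 5 applies the results to half-$t$ priors, and Section 6 constructs a coherent prior that does not overfit. Section 7 is a discussion. The proofs are in the Appendix.

## 2. A short tour of priors for several components

### 2.1 Priors on the parts and priors on the whole

The common practice is to give the standard deviations independent priors, such as PC priors or the half-$t$ priors of Gelman (2006). The alternative, begun by Simpson et al. and developed by Fuglstad et al. (2020), is to put a prior on the total variance and distribute it along a tree. Each approach fixes the prior shape at one level and accepts what follows at the other.

Robert and Rousseau (2016) questioned whether the division into components is well defined, and Riha et al. (2026) ask that prior predictions stay sensible as components are added. Polson and Scott (2012) take variances to be increments of a subordinator. That construction respects addition, although the shape of an increment generally changes with its length.

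### 2.2 Sums that keep their shape

Independent positive variables keep their shape under addition when they are stable. For dependent variables, Eaton (1981) asked that *every linear combination* have the same law up to scale; see Koldobsky (2009) for the history. When the scale is an $\ell_p$ norm on an infinite sequence, Bretagnolle, Dacunha-Castelle and Krivine (1966) showed that only scale mixtures of stable laws occur. We reach a similar conclusion while constraining only plain sums and leaving the scale function arbitrary. Plain sums carry less information: in general their laws do not determine an exchangeable sequence (Evans and Zhou, 1999).

For two components, the closest results are in risk theory. Chen, Embrechts and Wang (2025, Proposition 2) show that a weighted average of identically distributed variables with finite mean cannot stochastically dominate one of them unless they all coincide. Mohammed (2025) and Chen, Lin and Wang (2026) give extensions. Combined with Theorem 1(a) below, this already forces an infinite mean for $d^2$. We show that an infinite mean is not enough, and we find the exact condition.

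### 2.3 Desiderata for merging

It is convenient to work with squared distances. A *shape* is the law of a random variable $V\in(0,\infty)$, regarded up to scaling. It is an *Occam shape* if $d=\sqrt V$ has a non-increasing density $\pi_d$, which we take to be right-continuous.

**Definition 1.** A *coherent pair* of shape $V$ is a joint prior for $(V_1,V_2)$ such that, for some positive constants $a_1,a_2,a$,
$$V_1\overset{d}{=}a_1V,\qquad V_2\overset{d}{=}a_2V,\qquad V_1+V_2\overset{d}{=}aV .$$
It is *degenerate* if the share $\phi=V_1/(V_1+V_2)$ is almost surely constant.

Degenerate pairs always exist. They are of no use, since the data can never revise $\phi$.

A default rule must also cope with components being added, removed and split. Let the user give each component a *size* $t>0$, and let the rule return a joint prior for $(V_1,\dots,V_k)$ for every finite list of sizes $(t_1,\dots,t_k)$. We ask for the following.

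**C1: Relabelling and deletion.** Permuting the sizes permutes the variables. Deleting a size gives the marginal prior of the remaining variables.

**C2: Merging.** The prior for the sizes $(t_1+t_2,t_3,\dots,t_k)$ is the law of $(V_1+V_2,V_3,\dots,V_k)$.

**C3: A single shape.** A component of size $t$ has the law of $c(t)V$, for some $c(t)>0$.

**Definition 2.** A rule satisfying C1–C3 is a *coherent system* of shape $V$. It is *degenerate* if all its pairs are degenerate.

We assume nothing further about the function $c$ or about the dependence between components.

## 3. Two components

### 3.1 Constant rate penalisation is not coherent

Write $H(x)=\mathrm E(V;V\le x)$ for the truncated mean.

**Theorem 1.** *Consider a coherent pair of any shape.*

*(a) We have $a\ge a_1+a_2$, with equality if and only if the pair is degenerate.*

*(b) If the pair is non-degenerate, let $\alpha\in(0,1)$ solve $a_1^\alpha+a_2^\alpha=a^\alpha$, and put $m=\min(a_1,a_2)/a$. Then*
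$$H(y)\ge (my/x)^{1-\alpha}H(x)\qquad(0<x\le y), \tag{3.1}$$
*and $\mathrm E(V^\alpha)=\infty$.*

Hence, if two components and their merger all have exponential priors on the distance scale, the share $\phi$ is fixed in advance. In particular, a multivariate PC prior for two independent components cannot have exponential marginals on both distance scales. Replacing the square root in the distance by another power does not help, as $V$ would still have a finite mean.

The size of the discrepancy can be measured. Suppose that $\mathrm E(d^2)<\infty$, and let $\varrho(d)=(\mathrm E d)^2/\mathrm E(d^2)$, which is $1/2$ for an exponential. Let $u=(d_1,d_2)/d$, and let $\mathrm E_*$ denote expectation under the prior reweighted by $d$. Since $\|u\|=1$ and $\mathrm E d_i=\mathrm E d\cdot \mathrm E_*u_i$,
$$\sum_{i=1}^2\frac{\mathrm E(d_i^2)}{\mathrm E(d^2)}\,\varrho(d_i)=\varrho(d)\left(1-\mathrm E_*\|u-\mathrm E_*u\|^2\right).$$
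Thus the relative mismatch in $\varrho$ between the parts and the whole equals the weighted prior variance of $u$.

### 3.2 How heavy must the tail be?

The relevant condition is
$$\inf_{r>0}\ \frac{r^3\pi_d(r)}{\int_0^r s^2\pi_d(s)\,ds}>0. \tag{T}$$

**Theorem 2.** *An Occam shape admits a non-degenerate coherent pair if and only if it satisfies* (T). *The pair can then be chosen exchangeable.*

The proof of sufficiency is constructive. The total is split either evenly or at a uniform point, with a probability that depends on the total. This probability is built from the maximum of a multiplicative random walk.

## 4. Any number of components

For $0<\alpha<1$, let $S_\alpha$ be the positive stable variable with $\mathrm E(e^{-sS_\alpha})=e^{-s^\alpha}$. Call $V$ a *stable mixture* if $V\overset d=WS_\alpha$ for some $\alpha\in(0,1)$ and some $W>0$ independent of $S_\alpha$. For a Gaussian random effect, this says that its marginal prior is a scale mixture of symmetric stable laws of a fixed index below two.

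Every stable mixture has a non-degenerate coherent system, namely
$$V_i=t_i^{1/\alpha}\,W S_\alpha^{(i)}, \tag{4.1}$$
with one shared $W$ and independent copies $S_\alpha^{(i)}$. There are other coherent systems, as Section 6 shows. Our main result is that they produce no further Occam shapes.

**Theorem 3.** *An Occam shape admits a non-degenerate coherent system if and only if it is a stable mixture.*

The idea of the proof is as follows. Coherence forces $\log c$ to extend holomorphically to the right half-plane. By Theorem 1, $c$ is superadditive and not additive, so by the Schwarz–Pick lemma it cannot map the half-plane into itself. The excess angle gives the shape enough smoothness for a stable factor to be divided out. Condition (T) ensures that what remains is a probability distribution.

Theorems 2 and 3 describe different classes. The density $\pi_d(r)=\frac12\min(1,r^{-2})$ satisfies (T). It does not give a stable mixture, because $\mathrm E(S_\alpha^{i\xi})$ decays exponentially in $\xi$ and so every stable mixture has an analytic density on $(0,\infty)$. For the priors in common use, however, the classes agree.

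**Theorem 4.** *Suppose that $d$ is a scale mixture of half-normal distributions. Then the following are equivalent:*

1. *there is a non-degenerate coherent pair;*
2. *condition* (T) *holds;*
3. *$V$ is a stable mixture;*
4. *there is a non-degenerate coherent system.*

The exponential is a scale mixture of half-normals (Andrews and Mallows, 1974). Theorem 4 therefore covers PC priors with any hyperprior on the rate, as well as all half-$t$ priors.

## 5. The half-$t$ case

Suppose that $\pi_d$ is non-increasing, bounded, and regularly varying at infinity with index $-1-\nu$. The ratio in (T) tends to $3$ at zero. By Karamata's theorem (Feller, 1971, Section VIII.9) it tends to $\max(2-\nu,0)$ at infinity. Hence (T) holds exactly when $\nu<2$, and we obtain the following.

| Prior on the distance | Non-degenerate coherent pair or system |
|---|---|
| Exponential or half-normal | None |
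| Half-$t$ with $\nu$ degrees of freedom | If and only if $\nu<2$ |
| Exponential, with a gamma hyperprior of shape $\nu$ on the rate | If and only if $\nu<2$ |

The case $\nu=2$ fails although $\mathrm E(d^2)=\infty$.

For the half-Cauchy, (4.1) takes a familiar form. Let $Z_0,Z_1,\dots$ be independent standard Gaussians, and put $d_i=t_i|Z_0/Z_i|$. Since $1/(2Z_i^2)\overset d=S_{1/2}$, every merger is half-Cauchy and the scales add. Here $\alpha=1/2$ and all lower positive moments of $V$ are finite, so the exponent in Theorem 1(b) is sharp.

This system has a defect. For $t_1=t_2=1$, integrating out $Z_0$ gives the joint density
$$\frac2\pi\,\frac{d_1d_2}{(d_1^2+d_2^2+d_1^2d_2^2)^{3/2}},$$
which vanishes at $d_1=0$ for every $d_2>0$. Once the second component is present, the prior for the first has zero density at its base model. This is what Simpson et al. call overfitting.

## 6. A coherent prior that does not overfit

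The defect is avoidable. Consider the density
$$\pi(d\mid t)=\frac{t}{(t+d)^2},\qquad \mathrm{Prob}(d>r)=\frac{t}{t+r}. \tag{6.1}$$
This is a PC prior whose rate has an exponential hyperprior with mean $1/t$. It was used in meta-analysis by DuMouchel (1994). The parameter $t$ is the prior median, and it can be set from a tail probability in the usual way.

We join these marginals as follows, with all draws conditionally independent.

1. Draw a Poisson process $\{m_j\}$ on $(0,\infty)$ with intensity $dm/(2m)$. Put $x_j=(2Z_jZ_j'/m_j)^2$, where $Z_j,Z_j'$ are standard Gaussians.
2. For each component $i$, draw $N_{ij}\sim\mathrm{Poisson}(t_im_j)$. Let $G_{ij}$ be a sum of $N_{ij}$ standard exponentials, and put $Y_i=\sum_jx_jG_{ij}$.
3. Draw one standard exponential $\mathcal E_0$, and put $V_i=Y_i/\mathcal E_0$.

For a non-empty group $A$ of components, write $d_A^2=\sum_{i\in A}V_i$ and $t_A=\sum_{i\in A}t_i$. Let $V_{-A}$ collect the remaining squared distances.

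**Theorem 5.** *This construction is a coherent system with absolutely continuous joint priors, and every $d_A$ has density* (6.1) *with $t=t_A$. Moreover, for every proper group $A$ there is a probability measure $P_A$, whose support is the whole non-negative orthant, such that*
$$\lim_{\epsilon\downarrow0}\ \epsilon^{-1}\,\mathrm E\{\varphi(V_{-A});\,d_A\le\epsilon\}=t_A^{-1}\int\varphi\,dP_A \tag{6.2}$$
*for every bounded continuous function $\varphi$.*

It follows that $\mathrm{Prob}(d_A\le\epsilon\mid V_{-A}\in B)$ is of exact order $\epsilon$ for every non-empty open subset $B$ of the orthant. In this sense every group has a positive, finite density at its base model, whatever range is specified for the other components. The user gives one median for each component, and medians add under merging.

## 7. Discussion

Constant rate penalisation can hold for the parts of a model or for the whole, but for both only if the shares are known. Choosing the level at which to apply it is therefore part of the prior specification. A modeller who wishes to avoid that choice can keep Occam's razor, the measure of complexity and user-defined scaling. The price is a tail heavier than that of a $t$ distribution with two degrees of freedom. With a log link, for example, that price may be too high.

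Our results concern priors only, and we make no claim about the risk of the resulting estimators. The prior in Section 6 is given by a series, and we have no closed form for its joint density. Finally, Theorem 3 uses both the monotonicity of $\pi_d$ and the freedom to split components. We do not know whether it holds without monotonicity, or when only integer sizes are allowed.

## Appendix: Proofs

Throughout, $L(s)=\mathrm E(e^{-sV})$, $\mathcal E$ is a standard exponential variable, and $U,U',U_1,U_2,\dots$ are uniform on $(0,1)$. These auxiliary variables are independent of each other and of everything else. We write $[X]$ for the law of $X$, and $C$ for a constant that may change from line to line.

For an Occam shape, $V$ has the non-increasing density $f(x)=\pi_d(\sqrt x)/(2\sqrt x)$. Condition (T) then says that, for some $\eta>0$,
$$x^2f(x)\ge\eta H(x)\qquad(x>0). \tag{A.1}$$

### A.1 Proof of Theorem 1

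Rescale so that $a=1$.

(a) Put $X_i=V_i/a_i$ and $w_i=a_i/(a_1+a_2)$. Each $X_i$ has the law of $V$, so by convexity
$$L\{1/(a_1+a_2)\}=\mathrm E\,e^{-w_1X_1-w_2X_2}\le L(1).$$
Equality holds if and only if $X_1=X_2$ almost surely. As $L$ is strictly decreasing, $a_1+a_2\le1$, and equality implies degeneracy. Conversely, if $\phi$ is constant then $\phi V\overset d=a_1V$ and $(1-\phi)V\overset d=a_2V$, so $a_1+a_2=1$.

(b) Since $V_1+V_2\le x$ implies $V_i\le x$,
$$H(x)=\mathrm E(V_1+V_2;\,V_1+V_2\le x)\le a_1H(x/a_1)+a_2H(x/a_2). \tag{A.2}$$
Fix $y$ and let $M=\max(a_1,a_2)<1$. By monotonicity of $H$, (3.1) holds for $x\in[my,y]$. Suppose that it holds on $[M^kmy,y]$, and take $x\in[M^{k+1}my,my)$. Both points $x/a_i$ lie in $[M^kmy,y]$, so (A.2) gives
$$H(x)\le(a_1^\alpha+a_2^\alpha)\Big(\frac{x}{my}\Big)^{1-\alpha}H(y)=\Big(\frac{x}{my}\Big)^{1-\alpha}H(y).$$
Induction on $k$ proves (3.1).

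If $\mathrm E(V^\alpha)$ were finite, dominated convergence would give
$$y^{\alpha-1}H(y)=\mathrm E\{V^\alpha(V/y)^{1-\alpha};V\le y\}\to0\qquad(y\to\infty).$$
This contradicts (3.1) for any $x$ with $H(x)>0$. ∎

### A.2 Proof of Theorem 2

*Necessity.* By (3.1) there is $K>1$ with $H(Kx)\ge2H(x)$ for all $x$. Hence
$$H(x)\le\int_x^{Kx}vf(v)\,dv\le \tfrac12K^2x^2f(x),$$
which is (A.1).

*Sufficiency.* By Khinchine's representation of monotone densities (Feller, 1971, Section V.9), $V\overset d=UT$ for some $T>0$, and $f(x)=\mathrm E(T^{-1};T>x)$.

Let $R=\sup_{n\ge0}\prod_{i\le n}(2U_i)$. The products form a positive martingale started at one, so $\mathrm{Prob}(R>y)\le1/y$. The density of $2UR$ at $y$ is $\mathrm E\{(2R)^{-1};2R>y\}$. It is at most $2/y^2$ everywhere, and on $(0,1]$ it equals the constant $p=\mathrm E\{(2R)^{-1}\}>0$.

Since $R\overset d=\max(1,2UR)$, the law of $R$ has an atom of mass $p$ at one and agrees with that of $2UR$ on $(1,\infty)$. Therefore
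$$[2UR]-[R]=p\,([U]-[1]). \tag{A.3}$$

Take $\rho\in(1,2]$, put $T'=T\rho^{U'}$, and define the finite measures
$$\gamma=\frac{\log\rho}{p}\,[RT'],\qquad \gamma^*=\frac{\log\rho}{p}\,[2URT'].$$
Then
$$\gamma^*-\gamma=(\log\rho)\,([UT']-[T'])=[V]-[\rho V]. \tag{A.4}$$
The first equality follows from (A.3). For the second, integrate $x^z$ against either side, with $z\neq0$ imaginary. Both give $\mathrm E(T^z)(1-\rho^z)/(1+z)$.

We claim that $\gamma\le[\rho V]$ when $\rho$ is close to one. The density of $\gamma$ is
$$\gamma(x)=(px)^{-1}\,\mathrm{Prob}(x/\rho<RT\le x).$$
The event $R=1$ contributes
$$x^{-1}\mathrm{Prob}(x/\rho<T\le x)\le f(x/\rho)-f(x).$$
On the event $R>1$ we need $T<x$, and the density of $R$ is at most $2/y^2$. Also $\mathrm E(T;T<x)=2\,\mathrm E(UT;T<x)\le2H(x)$. So this event contributes at most
$$\frac{2(\rho-1)}{px^2}\,\mathrm E(T;T<x)\le\frac{4(\rho-1)}{p\eta}f(x).$$
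Finally, $H(x)\ge x^2f(x/2)/8$, so $f(x/\rho)\le f(x/2)\le8f(x)/\eta$. Altogether,
$$\gamma(x)-\rho^{-1}f(x/\rho)\le\Big\{\frac{(\rho-1)(8+4/p)}{\eta}-1\Big\}f(x),$$
which proves the claim.

Now draw $X\sim[\rho V]$. With probability $\gamma(X)/\{\rho^{-1}f(X/\rho)\}$ let $\phi$ be uniform on $(0,1)$, and otherwise let $\phi=1/2$. Put $V_1=2X\phi$ and $V_2=2X(1-\phi)$. By (A.4), each $V_i$ has law $[\rho V]-\gamma+\gamma^*=[V]$, while $V_1+V_2\overset d=2\rho V$. The pair is exchangeable and non-degenerate. ∎

### A.3 Proof of Theorem 3

Sufficiency is (4.1). For necessity we work on the logarithmic scale, with $\hat g(\xi)=\int e^{i\xi y}g(y)\,dy$. The variable $\log(V/\mathcal E)$ has distribution function $Q(y)=L(e^{-y})$ and a smooth, strictly positive density $q$.

Call $\theta>\pi/2$ a *good angle* if there are a real measurable function $b$ and constants $C,y_0$ such that
$$|b(y)|\le Cq(y-y_0),\qquad \hat b(\xi)=\cosh(\theta\xi)\,\hat q(\xi)\qquad(y,\xi\in\mathbb R). \tag{A.5}$$
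A non-degenerate system contains a non-degenerate pair, so (T) holds by Theorem 2. The theorem then follows from two lemmas.

**Lemma 1.** *If a shape admits a non-degenerate coherent system, it has good angles arbitrarily close to $\pi/2$.*

*Proof.* Let $h=\log c$ and $\Phi_y(t)=Q(y-h(t))=L(e^{-y}c(t))$. Take components $V_0,\dots,V_k$ of sizes $t,\delta,\dots,\delta$, and put $s=e^{-y}$. By C1–C3,
$$\sum_{j=0}^k(-1)^j\binom kj\Phi_y(t+j\delta)=\mathrm E\Big\{e^{-sV_0}\prod_{j=1}^k(1-e^{-sV_j})\Big\}\ge0 .$$
By Bernstein's theorem in its finite difference form (Widder, 1941, Chapter IV), a function satisfying these inequalities for all $t,\delta>0$ and $k\ge0$ is the Laplace transform of a positive measure on $[0,\infty)$. In particular $h=-Q^{-1}\circ\Phi_0$ is smooth. The function
$$K_y(t)=-\Phi_y'(t)=h'(t)\,q(y-h(t))$$
is also such a Laplace transform. It therefore extends holomorphically to $\mathbb H=\{\operatorname{Re}t>0\}$, with
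$$|K_y(t)|\le K_y(u)\qquad(0<u\le\operatorname{Re}t). \tag{A.6}$$
The extension is measurable in $y$, because it is given by Taylor series about real points.

By (A.6), $\int e^{i\xi y}K_y(t)\,dy$ is holomorphic on $\mathbb H$ for each real $\xi$. For real $t$,
$$\int e^{i\xi y}K_y(t)\,dy=h'(t)\,e^{i\xi h(t)}\,\hat q(\xi). \tag{A.7}$$
Taking $\xi=0$ shows that $h'$, and hence $h$, extends holomorphically to $\mathbb H$. (Koldobsky, 2009, likewise integrates over scales to isolate the logarithm of a scale function.) By the identity theorem, (A.7) holds throughout $\mathbb H$.

Suppose that $|\operatorname{Im}h|\le\pi/2$ on $\mathbb H$. By Theorem 1(a), $h$ is not constant, so the inequality is strict by the open mapping theorem. Thus $c=e^h$ maps $\mathbb H$ into itself. The hyperbolic distance between real points $u<t$ of $\mathbb H$ is $\log(t/u)$, so the Schwarz–Pick lemma gives $c(t)/t\le c(u)/u$. Hence $c(t_1+t_2)\le c(t_1)+c(t_2)$ for all $t_1,t_2$. By Theorem 1(a) every pair is degenerate, which is a contradiction.

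Since $h(\bar t)=\overline{h(t)}$ and $\mathbb H$ is connected, $\operatorname{Im}h$ takes every value in some interval $(\pi/2,\theta_0)$. The zeros of $h'$ are countable. So for all but countably many $\theta$ in this interval, there are $t\in\mathbb H$ and $y_1\in\mathbb R$ with $h(t)=y_1+i\theta$ and $h'(t)\ne0$.

By (A.7), the function $y\mapsto K_{y+y_1}(t)/h'(t)$ has Fourier transform $e^{-\theta\xi}\hat q(\xi)$. Its real part $b$ has transform $\cosh(\theta\xi)\hat q(\xi)$. The bound in (A.5) follows from (A.6). ∎

**Lemma 2.** *An Occam shape that satisfies* (T) *and has good angles arbitrarily close to $\pi/2$ is a stable mixture.*

*Proof.* The density of $\log V$ is $g(y)=e^yf(e^y)=\frac12e^{y/2}\pi_d(e^{y/2})$. We may assume that $\eta\le1/2$ in (A.1). Put $\beta=1-\eta$. We first show that
$$g(y+z)\le(2/\eta)\,e^{\beta|z|}g(y)\qquad(y,z\in\mathbb R). \tag{A.8}$$
For $z\ge0$, monotonicity of $\pi_d$ gives $g(y+z)\le e^{z/2}g(y)$. For $z<0$, note that (A.1) makes $x^{-\eta}H(x)$ non-decreasing, while monotonicity of $f$ gives $x^2f(x)\le2H(x)$. With $x=e^y$,
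$$g(y+z)\le\frac{2H(xe^z)}{xe^z}\le 2e^{\beta|z|}\frac{H(x)}x\le\frac2\eta e^{\beta|z|}g(y).$$
This proves (A.8).

As $\beta<1$, we have $\mathrm E\,e^{\beta|\log\mathcal E|}<\infty$. Hence $q(y)=\mathrm E\,g(y+\log\mathcal E)\le Cg(y)$. Also $\hat q(\xi)=\Gamma(1-i\xi)\hat g(\xi)$.

Choose a good angle $\theta$ and constants $\beta',\alpha_0$ with
$$\beta<\beta'<\frac{\pi}{2\theta}<\alpha_0<1 .$$
By (A.5) and (A.8), the corresponding function $b$ satisfies $|b|\le Cg$. For $\alpha\in[\alpha_0,1]$, put
$$m_\alpha(\xi)=\frac1{\cosh(\theta\xi)\,\Gamma(1-i\xi/\alpha)},\qquad J_\alpha(z)=\frac1{2\pi}\int e^{-i\xi z}m_\alpha(\xi)\,d\xi .$$
On the strip $|\operatorname{Im}\xi|\le\beta'$ we have $|\cosh(\theta\xi)|\ge\cos(\theta\beta')\cosh(\theta\operatorname{Re}\xi)>0$, so $m_\alpha$ is holomorphic there. By Stirling's formula, uniformly in $\alpha$ and on the strip,
$$|m_\alpha(\xi)|\le C(1+|\xi|)^C\exp\Big\{-\Big(\theta-\frac{\pi}{2\alpha_0}\Big)|\operatorname{Re}\xi|\Big\}.$$

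Move the contour to $\operatorname{Im}\xi=-\beta'\operatorname{sign}(z)$. This shows that $J_\alpha$ is integrable and, by dominated convergence, that
$$|J_\alpha(z)-J_1(z)|\le\epsilon(\alpha)\,e^{-\beta'|z|},\qquad\text{where }\epsilon(\alpha)\to0\text{ as }\alpha\uparrow1. \tag{A.9}$$
The function $J_\alpha$ is real, since $m_\alpha(-\xi)=\overline{m_\alpha(\xi)}$ for real $\xi$.

The convolution $g_\alpha=b*J_\alpha$ is real and integrable, with
$$\hat g_\alpha(\xi)=\hat g(\xi)\,\frac{\Gamma(1-i\xi)}{\Gamma(1-i\xi/\alpha)}. \tag{A.10}$$
In particular $\int g_\alpha=1$, and $g_1=g$ almost everywhere. By (A.8) and (A.9), almost everywhere,
$$|g_\alpha(y)-g(y)|\le C\epsilon(\alpha)\,g(y)\int e^{(\beta-\beta')|z|}\,dz .$$
So for $\alpha<1$ close to one, $g_\alpha\ge g/2$ and $g_\alpha$ is a probability density.

Let $\log W$ have this density. The identity $\mathcal E/S_\alpha\overset d=\mathcal E^{1/\alpha}$ gives $\mathrm E(S_\alpha^{i\xi})=\Gamma(1-i\xi/\alpha)/\Gamma(1-i\xi)$. Thus (A.10) says that $V\overset d=WS_\alpha$. ∎

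### A.4 Proof of Theorem 4

The shape is an Occam shape. Theorem 2 gives 1 ⇒ 2, (4.1) gives 3 ⇒ 4, and 4 ⇒ 1 holds by definition. By Lemma 2, 2 ⇒ 3 follows if every $\theta\in(\pi/2,\pi)$ is a good angle.

Write $V=TG$, where $G$ is gamma with shape $1/2$ and rate one, independent of $T>0$. Then $q(y)=\mathrm E\,q_0(y-\log T)$, where
$$q_0(y)=\tfrac12e^{y/2}(1+e^y)^{-3/2}.$$
This function is holomorphic for $|\operatorname{Im}y|<\pi$. For real $y$ and $|\omega|\le\theta$ we have $|1+e^{y+i\omega}|\ge\cos(\theta/2)(1+e^y)$, and so
$$|q_0(y+i\omega)|\le\cos(\theta/2)^{-3/2}q_0(y).$$
A shift of contour shows that $y\mapsto q_0(y+i\theta)$ has transform $e^{\theta\xi}\hat q_0(\xi)$. Hence $b(y)=\mathrm E\operatorname{Re}q_0(y-\log T+i\theta)$ satisfies (A.5). ∎

### A.5 Proof of Theorem 5

*Coherence.* Let $\Lambda$ be the intensity of the Poisson process $\{(m_j,x_j)\}$, and let $\kappa(u)=u/(1+u)$. Given this process, the $Y_i$ are independent with Laplace transforms $e^{-t_i\psi(s)}$, where
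$$\psi(s)=\sum_jm_j\kappa(sx_j).$$
This gives C1 and C2.

By Campbell's formula and the substitution $u=s(2ZZ'/m)^2$, the $n$th cumulant of $\psi(s)$ is
$$\frac{s^{n/2}}4\,\mathrm E|2ZZ'|^n\int_0^\infty\frac{u^{n/2-1}}{(1+u)^n}\,du=\frac{s^{n/2}}4\cdot\frac{4^n\,\Gamma(\frac{n+1}2)^2}{\pi}\cdot\frac{\Gamma(\frac n2)^2}{\Gamma(n)}=s^{n/2}(n-1)! .$$
The last step is the duplication formula. The exponential law is determined by its moments, so $\psi(s)\overset d=\sqrt s\,\mathcal E$ and
$$\mathrm E\,e^{-sY_i}=(1+t_i\sqrt s)^{-1}. \tag{A.11}$$

Since $1/(2Z^2)\overset d=S_{1/2}$, this means that $Y_i\overset d=t_i^2\mathcal E^2/(2Z^2)$. The variable $|Z|\sqrt{2\mathcal E_0}$ is standard exponential. Thus $d_i/t_i$ is distributed as a ratio of two independent standard exponentials, which gives (6.1) and C3 with $c(t)=t^2$.

By (A.11), $0<Y_i<\infty$ almost surely. Given the points and the counts, the $Y_i$ are therefore independent sums, each containing a gamma summand. So the joint prior is absolutely continuous.

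*Behaviour at the base model.* By C2 we may treat $A$ as one component, labelled $0$. Write $\mathbf Y=(Y_1,\dots,Y_k)$ for the others. Let $P^{(s)}$ be the law of $\mathbf Y$ after reweighting by $e^{-sY_0}/\mathrm E\,e^{-sY_0}$. Its Laplace transform at $(s_1,\dots,s_k)$ is
$$\exp\Big[-\int e^{-t_0m\kappa(sx)}\Big\{1-e^{-m\sum_{i\ge1}t_i\kappa(s_ix)}\Big\}\,\Lambda(dm,dx)\Big].$$
The expression in braces is $\Lambda$-integrable, since $\mathrm E\,\psi(s_i)<\infty$. As $s\to\infty$, dominated convergence replaces $\kappa(sx)$ by one.

The limit is the Laplace transform of steps 1 and 2 of the construction, run with intensity $e^{-t_0m}\Lambda$. Write $t=t_1+\dots+t_k$. Under this intensity, the expected number of points with a non-zero count is
$$\int_0^\infty e^{-t_0m}(1-e^{-tm})\frac{dm}{2m}=\tfrac12\log(1+t/t_0)<\infty .$$
So $P^{(s)}$ converges weakly to the law of a compound Poisson vector $\mathbf Y^*$. With positive probability there is exactly one such point and all its counts equal one. On that event, given the point, the coordinates of $\mathbf Y^*$ are independent exponentials. Hence $\mathbf Y^*$ has full support.

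By linearity it suffices to treat bounded continuous $\varphi\ge1$. By (A.11) and weak convergence,
$$\mathrm E\{\varphi(\mathbf Y)e^{-sY_0}\}\sim t_0^{-1}s^{-1/2}\,\mathrm E\varphi(\mathbf Y^*)\qquad(s\to\infty).$$
Karamata's Tauberian theorem (Feller, 1971, Section XIII.5) says that a positive measure whose Laplace transform is asymptotic to $Cs^{-1/2}$ at infinity gives $[0,v]$ a mass asymptotic to $Cv^{1/2}/\Gamma(3/2)$ as $v\downarrow0$. Applying it with $\varphi(\cdot/w)$, for fixed $w>0$, we get
$$\epsilon^{-1}\,\mathrm E\{\varphi(\mathbf Y/w);\,Y_0\le\epsilon^2w\}\to\frac{\sqrt w}{t_0\,\Gamma(3/2)}\,\mathrm E\varphi(\mathbf Y^*/w).$$

The left side is at most $C\sqrt w$, because $\mathrm{Prob}(Y_0\le v)\le e\,\mathrm E\,e^{-Y_0/v}\le e\sqrt v/t_0$. We may therefore integrate against $e^{-w}\,dw$. This gives (6.2), where $P_A$ is the law of $\mathbf Y^*$ divided by an independent gamma variable with shape $3/2$ and rate one. That law has full support. ∎
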